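\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{table}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hbp}{\widehat{\boldsymbol{p}}}
\newcommand{\hbq}{\widehat{\boldsymbol{q}}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\tv}{\widetilde{\vartheta}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
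\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Masking of lack of fit by rare cells in semiparametric goodness-of-fit tests for clustered multinomial data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semiparametric tests of Alonso-Revenga, Mart\'{\i}n and Pardo for log-linear models divide a power divergence of index $\lambda_1$ by an estimated design effect. The denominators of that estimate are probabilities fitted with index $\lambda_2$. This paper determines their effect on the worst-case power, for a fixed table with $M$ cells, fixed cluster sizes, $N\to\infty$ clusters, $\lambda_1>-1$ and $\lambda_2\geq0$. If $\lambda_1<1$, or if $\lambda_1=1$ and the critical value exceeds $M-1$, a few individuals in rare cells can hide a gross lack of fit. The test is then uniformly consistent if and only if $\lambda_2>1-2/c^*$, where $c^*$ is obtained by linear programming from the faces of the marginal polytope. For such tests the exact separation rate is also found when $c^*>1$, among alternatives whose non-rare cells carry a degree of freedom. That restriction is not needed for decomposable models with at least three levels per variable, for which $c^*$ is the number of cliques. Tests with $\lambda_1>1$, and tests with suitably truncated denominators, attain the parametric rate. The main tool is a sharp lower bound for fitted probabilities, valid for every log-linear model.
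\end{abstract}

\noindent\textbf{Keywords:} Clustered Multinomial Data; Design Effect; Facial Set; Log-linear Model; Power Divergence; Uniform Consistency.

\section{Introduction\label{sec1}}

When categorical responses are collected in clusters, such as households within neighborhoods, a goodness-of-fit (GOF) statistic is usually divided by an estimate of the design effect. The larger this estimate, the harder it is to reject. If it is computed from the very model under test, a false model may inflate it and so escape rejection. The effect can be drastic. In Section \ref{sec5}, two ternary variables agree for all of $3000$ individuals, and a test recommended in the literature accepts their independence because of a single response.

Let $\Omega=\{1,\dots,M\}$ be the set of cells. The log-linear model is
\begin{equation}
\cM=\left\{\frac{\exp\{\bW\boldsymbol{\theta}\}}{\boldsymbol{1}_M^T\exp\{\bW\boldsymbol{\theta}\}}:\boldsymbol{\theta}\in\mathbb{R}^{M_0}\right\},\qquad 1\leq M_0<M-1,
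\end{equation}
where $(\boldsymbol{1}_M,\bW)$ has full column rank. There are $G\geq1$ groups of clusters, and group $g$ has $N_g\geq2$ clusters of size $n_g$. The sizes are fixed, $N=\sum_gN_g\to\infty$, and each $N_g/N$ has a positive limit. Put $n=\max_gn_g$ and $m=\sum_gn_gN_g$, so that $N\leq m\leq nN$. The cluster tables $\bY^{(g,\ell)}$ are independent, identically distributed within groups, and satisfy
\begin{equation}
\mathrm{E}[\bY^{(g,\ell)}]=n_g\bp,\qquad \mathrm{Var}[\bY^{(g,\ell)}]=\{1+(n_g-1)\rho^2\}\,n_g(\boldsymbol{D}_{\bp}-\bp\bp^T),\label{mom}
\end{equation}
with $\rho^2\in[0,1]$ and $\boldsymbol{D}_{\bp}=\mathrm{diag}(\bp)$. A \emph{sampling model} assigns such laws to each positive probability vector $\bp$. The multinomial, Dirichlet-multinomial, random-clumped and $n$-inflated families are examples. One sampling model is fixed throughout, and it is arbitrary.

Let $\bY=\sum_{g,\ell}\bY^{(g,\ell)}$ and $\hbp=\bY/m$. For $\lambda>-1$, the power divergence of Cressie and Read (1984) is
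\[
\dd_\lambda(\bp,\bq)=\sum_{r}q_r\phi_\lambda(p_r/q_r),\qquad \phi_\lambda(x)=\frac{x^{1+\lambda}-(1+\lambda)x+\lambda}{\lambda(1+\lambda)},
\]
with $\phi_0(x)=x\log x-x+1$. Let $\hbq$ minimize $\dd_{\lambda_2}(\hbp,\cdot)$ over the closure $\overline{\cM}$. This is the quasi minimum power-divergence fit, extended to the boundary when $\widehat{\boldsymbol\theta}$ does not exist. The case $\lambda_2=0$ is quasi-maximum likelihood. Except in Remark \ref{neg} it is assumed that $\lambda_2\geq0$. Then $\hq_r=0$ forces $\hp_r=0$, and such cells are omitted from all sums.

The semi-parametric estimator of the design effect of Alonso-Revenga et al. (2016a) can be written as
\begin{equation}
\tv=\frac{1}{M-1}\sum_r\frac{V_r}{m\hq_r},\qquad V_r=\sum_{g=1}^G\frac{N_g}{N_g-1}\sum_{\ell=1}^{N_g}\bigl(Y_r^{(g,\ell)}-\overline{Y}_r^{(g)}\bigr)^2,\label{deff}
\end{equation}
where $\overline{Y}_r^{(g)}$ is the mean count in group $g$. The earlier estimator $\widehat\vartheta$ of Brier (1980) uses the relative frequencies of each group in place of $\hq_r$. Alonso-Revenga et al. (2016b) introduced the statistics
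\[
\tT_{\lambda_1,\lambda_2}=2m\,\dd_{\lambda_1}(\hbp,\hbq)/\tv,
\]
and proved that they are asymptotically $\chi^2_{M-M_0-1}$ at each point of $\cM$. From simulated significance levels they singled out $(\lambda_1,\lambda_2)=(2/3,2)$ and $(2/3,0)$. The test rejects when $2m\,\dd_{\lambda_1}(\hbp,\hbq)>\chi^2_\alpha\tv$, where $\chi_\alpha^2$ is the upper $\alpha$-quantile of the limit law.

Three lines of earlier work are close to the present one. The first is the asymptotic theory of corrected and divergence-based tests (Rao and Scott, 1984; Cressie et al., 2003), in which cell probabilities stay away from zero. In that setting all indices are equivalent to first order under contiguous alternatives. The instability of Pearson-type dispersion estimators in sparse data is also known (Fletcher, 2012; Afroz et al., 2020; see Budig et al., 2026, for recent use), but as a problem of estimation under a correct mean model.

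The second line describes which fitted probabilities vanish, in terms of facial sets (Haberman, 1974; Eriksson et al., 2006; Fienberg and Rinaldo, 2012; Wang et al., 2019). On the quantitative side, Straszak and Vishnoi (2019) bound the parameters of approximate maximum entropy fits, and Alexandr and Ho\c{s}ten (2023) study the largest Kullback divergence from a model.

The third line is conceptual. Ylvisaker (1977) asked how few observations can force the decision of a test. Vogelsang (1999) traced losses of power in time series tests to variances estimated under the null hypothesis.

This paper gives the exact order of the smallest fitted probability of an occupied cell (Theorem \ref{fit}). From it follow exact separation rates (Theorems \ref{safe} and \ref{rate}) and a criterion for uniform consistency (Theorem \ref{unif}). To my knowledge these results are new, even for multinomial sampling. Every test considered is consistent against each fixed positive alternative, and the issue is uniformity. With the Hellinger distance $\dd_H(\bp,\bq)=\{\sum_r(\sqrt{p_r}-\sqrt{q_r})^2\}^{1/2}$, the problem is therefore to test
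\begin{equation}
H_0:\ \bp\in\cM\qquad\text{vs.}\qquad H_1:\ \dd_H^2(\bp,\cM)\geq\delta.\label{hyp}
\end{equation}

\section{Sharp bounds for the fitted probabilities and the design effect\label{sec2}}

Let $\cL$ be the column space of $(\boldsymbol{1}_M,\bW)$, regarded as a space of functions on $\Omega$. A set $F\subset\Omega$ is \emph{facial} if it is the zero set of a nonnegative element of $\cL$. These sets correspond to the faces of the marginal polytope, the convex hull of the rows of $\bW$. Intersections of facial sets are facial, and $\langle S\rangle$ denotes the smallest facial set containing $S$.

A set $B$ is \emph{dependent} if it supports a nonzero vector orthogonal to $\cL$. This means that the cells of $B$ carry at least one degree of freedom. For two-way independence, any $2\times2$ subtable is dependent.

For $F$ facial and $r\notin F$, define the \emph{depth} of $r$ with respect to $F$ by the linear program
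\begin{equation}
c(F,r)=\min\{f(r): f\in\cL,\ f=0\text{ on }F,\ f\geq1\text{ off }F\}.\label{depth}
\end{equation}
Put
\[
c=\max_{F,\,r}c(F,r),\qquad c^*=\max_{F\text{ dependent},\,r}c(F,r),\qquad c_B=\max_{F\supset B,\,r}c(F,r),
\]
where an empty maximum is $1$. Thus $1\leq c^*\leq c=c_\emptyset$, and $c_B\leq c^*$ for dependent $B$. These indices are evaluated for standard models in Section \ref{sec4}.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These may depend on $\bW$, the cluster sizes and fixed parameters such as $\lambda_1,\lambda_2,\alpha,\tau$, but not on $N$, $\bp$ or the sample.

\begin{lemma}\label{geo}
Let $\tau,\eta\in(0,1]$, and let $\bq\in\overline{\cM}$ satisfy $q_s\geq\tau$ on $B\subset\Omega$.
\begin{enumerate}
\item[(i)] If $r\in\langle\{s:q_s\geq\eta\}\rangle$, then $q_r\gtrsim\eta^{c_B}$.
\item[(ii)] If $B$ is nonempty and facial and $q_s\leq\eta$ off $B$, then $q_r\lesssim\eta^{c(B,r)}$ for $r\notin B$.
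\item[(iii)] For every facial $F\neq\Omega$ there is $h\in\cL$ with $h=0$ on $F$ and $1\leq h\leq c_F$ off $F$, such that each element of $\cL$ is determined by its values on $\{h\leq1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r\in\langle S\rangle$, and consider the linear program
\begin{equation}
\text{maximize } f(r)\ \text{ over } f\in\cL \text{ with } f\geq0,\quad f\leq1\text{ on }S,\quad f\leq0\text{ on }B.\label{lp}
\end{equation}
It is feasible. It is bounded, because a recession direction is nonnegative and vanishes on $S$, hence at $r$. Let $f$ be optimal, and suppose that $f(r)>0$. Put $F=\{f=0\}\supset B$, and let $f_1$ attain $c(F,r)$. For small $t>0$ the function $(1+t)f-tf_1$ is feasible for (\ref{lp}), so $f(r)\leq f_1(r)$. Hence the value of (\ref{lp}) is at most $c_B$.

(i) By duality there are $y_s,z_s\geq0$ with $\sum_Sy_s\leq c_B$ such that
\[
f(r)\leq\sum_{s\in S}y_sf(s)+\sum_{s\in B}z_sf(s)\qquad\text{for all nonnegative }f\in\cL.
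\]
Taking $f=-\log\bq$ gives $q_r\geq\prod_Sq_s^{y_s}\prod_Bq_s^{z_s}$ on $\cM$, and on $\overline{\cM}$ by continuity. Now take $S=\{s:q_s\geq\eta\}$. The constant is uniform because there are finitely many triples $(S,B,r)$.

(ii) By continuity we may assume $\bq\in\cM$. Let $f=-\log\bq$, and choose $f_0\in\cL$ equal to $f$ on $B$ with $\max|f_0|\leq C$, where $C$ depends only on $\tau$ and $\bW$. If $L=\log(1/\eta)-C>0$, then $(f-f_0)/L$ is feasible for (\ref{depth}), so $f(r)\geq c(B,r)L-C$. If $L\leq0$ the claim is trivial.

(iii) The feasible polyhedron of (\ref{depth}) contains no line, so it has a vertex $h$. At a vertex, the only element of $\cL$ vanishing on $S=\{h\leq1\}$ is zero. In particular $\langle S\rangle=\Omega$. Since $h$ is feasible for (\ref{lp}) with $B=F$, it follows that $h\leq c_F$.
\end{proof}

From now on write $\lambda=\lambda_2$, and let
\[
x_r=\hp_r/\hq_r,\qquad R=\max_rx_r\geq1,\qquad \hH=\dd_H(\hbp,\hbq),
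\]
with $x_r=0$ if $\hq_r=0$. For $f\in\cL$, the vectors proportional to $(\hq_se^{tf(s)})_s$ stay in $\overline{\cM}$. Differentiating at $t=0$ gives the usual estimating equations (compare Alonso-Revenga et al., 2016a, eq. (2.7)):
\begin{equation}
\sum_s\hp_sx_s^{\lambda}f(s)=Z\sum_s\hq_sf(s)\quad(f\in\cL),\qquad Z=\sum_s\hp_sx_s^\lambda.\label{ee}
\end{equation}
Here $Z=1+\lambda(1+\lambda)\dd_\lambda(\hbp,\hbq)$, and comparison with the uniform vector gives $1\leq Z\leq M^\lambda$. For each $S\subset\Omega$, fix $f_S\in\cL$ that vanishes on $\langle S\rangle$ and satisfies $1\leq f_S\leq A$ elsewhere. The constant $A\geq1$ depends only on $\bW$.

\begin{theorem}\label{fit}
Let $\lambda\geq0$ and let $\hbp$ be any probability vector.
\begin{enumerate}
\item[(i)] If $\hp_r>0$, then $x_r\lesssim\hp_r^{\,-(c-1)/(1+c\lambda)}$. Equivalently, $\hq_r\gtrsim\hp_r^{\,c(1+\lambda)/(1+c\lambda)}$.
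\item[(ii)] If $x_r\geq2$, then $\hq_r\gtrsim\min\{1,\hp_rx_r^\lambda/\hH\}^{2c}$.
\item[(iii)] Let $F$ be nonempty and facial, $r\notin F$ and $\gamma=c(F,r)$. If $\hp_s\geq\tau$ on $F$ and $0<\tau\eta\leq\hp_s\leq\eta/\tau$ off $F$, then $\max_{s\notin F}x_s\gtrsim\eta^{-(\gamma-1)/(1+\gamma\lambda)}$. Hence the exponent in (i) cannot be improved.
\end{enumerate}
If $\hq_s\geq\tau>0$ on $B$, then (i) and (ii) hold with $c_B$ in place of $c$.
\end{theorem}

\begin{proof}
We prove (i) and (ii) with $c_B$, which includes the case $B=\emptyset$.

(i) Let $\eta=\hp_rx_r^\lambda/(ZAM)\leq1$ and $S=\{s:\hq_s\geq\eta\}$. If $r\notin\langle S\rangle$, then (\ref{ee}) with $f=f_S$ gives $\hp_rx_r^\lambda<ZAM\eta$, which is false. So Lemma \ref{geo}(i) applies, and $\hp_r/x_r\gtrsim(\hp_rx_r^\lambda)^{c_B}$. Solving for $x_r$ gives the claim.

(ii) Put $\xi_s=\hq_s(x_s^{1+\lambda}-1)$. Then $\sum_s\xi_s=Z-1$, and (\ref{ee}) reads $\sum_sf(s)\xi_s=(Z-1)\sum_sf(s)\hq_s$. The negative parts satisfy
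\[
\xi_s^-\leq(1+\lambda)(\hq_s-\hp_s)^+\leq2(1+\lambda)\hq_s^{\,1/2}\hH.
\]
For $\eta\in(0,1]$ and $S=\{s:\hq_s\geq\eta\}$, the choice $f=f_S$ therefore gives
\begin{equation}
\sum_{s\notin\langle S\rangle}\xi_s^+\leq AM\bigl\{2(1+\lambda)\eta^{1/2}\hH+(Z-1)\eta\bigr\}.\label{xi}
\end{equation}
First take $\eta=1/(2AM)$. On $\langle S\rangle$ we have $\hq_s\gtrsim1$ by Lemma \ref{geo}(i), so $|\xi_s|\lesssim|\hp_s-\hq_s|\lesssim\hH$. Adding these terms to (\ref{xi}) gives $Z-1\leq C\hH+(Z-1)/2$, that is, $Z-1\lesssim\hH$.

Consequently, for every $\eta\in(0,1]$ the right side of (\ref{xi}) is at most $C_1\eta^{1/2}\hH$. If $x_r\geq2$, then $\xi_r\geq\hp_rx_r^\lambda/2$. The choice $\eta=\min\{1,\hp_rx_r^\lambda/(4C_1\hH)\}^2$ thus forces $r\in\langle S\rangle$, and Lemma \ref{geo}(i) gives the claim.

(iii) By (i), $\hq_s\gtrsim1$ on $F$. Let $R_1=\max_{s\notin F}x_s$. Equation (\ref{ee}) with $f=f_F$ gives $\max_{s\notin F}\hq_s\lesssim\eta R_1^\lambda$. By Lemma \ref{geo}(ii), $\hq_r\lesssim(\eta R_1^\lambda)^\gamma$. Hence $R_1\geq x_r\gtrsim\eta^{1-\gamma}R_1^{-\gamma\lambda}$.
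\end{proof}

To pass to the design effect, expand $V_r$ as
\[
V_r=\sum_g\Bigl\{\sum_\ell\bigl(Y_r^{(g,\ell)}\bigr)^2-\frac{1}{N_g-1}\sum_{\ell\neq\ell'}Y_r^{(g,\ell)}Y_r^{(g,\ell')}\Bigr\}.
\]
Since the counts are integers between $0$ and $n$, this shows that
\begin{equation}
\begin{aligned}
&V_r\leq\min\{nY_r,Y_r^2\}&&\text{always},\\
&V_r\geq Y_r/2&&\text{if }2Y_r\leq\min_gN_g-1,\\
&V_r=Y_r^2&&\text{if cell $r$ is occupied in only one cluster}.
\end{aligned}\label{V}
\end{equation}
In particular $\tv\leq2nR$. For large $N$, moreover, $\tv\geq x_r/(2M)$ for each cell with a bounded count. The first line of (\ref{V}), applied within each group, gives $\widehat\vartheta\leq2n$ for Brier's estimator.

\begin{corollary}\label{max}
As $N\to\infty$, the maximum of $\tv$ over all samples is of exact order $N^{(c-1)/(1+c\lambda_2)}$. For $\lambda_2=0$, the maximum of Pearson's statistic $X^2=2m\,\dd_1(\hbp,\hbq)$ is of exact order $m^{\max\{1,c-1\}}$.
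\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{fit}(i), since occupied cells have $\hp_r\geq1/m$, and $X^2\leq m\sum_r\hp_rx_r$. For the lower bounds, let a nonempty facial set $F$ attain $c$. Put one individual in each cell off $F$, and spread the others evenly over $F$. By Theorem \ref{fit}(iii), some cell with $Y_s=1$ has $x_s\gtrsim m^{(c-1)/(1+c\lambda_2)}$. This gives the order of $\tv$, and also $X^2\gtrsim m^{c-1}$ when $\lambda_2=0$ and $c>1$. Tables close to a fixed vector outside $\overline{\cM}$ have $X^2\gtrsim m$.
\end{proof}

\section{Worst-case power of the GOF test-statistics for equal and unequal cluster sizes\label{sec3}}

For $\tau\geq0$, let $\mathcal{P}_\tau$ be the set of positive probability vectors $\bp$ for which $\{r:p_r\geq\tau\}$ is dependent. Thus $\mathcal{P}_0$ contains all positive vectors. The worst-case power in problem (\ref{hyp}) is
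\[
\beta_N(\delta,\tau)=\inf\bigl\{\Pr\nolimits_{\bp}(\text{reject}):\bp\in\mathcal{P}_\tau,\ \dd_H^2(\bp,\cM)\geq\delta\bigr\},
\]
with $\inf\emptyset=1$. The test is \emph{uniformly consistent} if $\beta_N(\delta,0)\to1$ for every $\delta>0$.

The following elementary comparisons hold for $-1<\mu\leq\mu'$ and $x\geq0$:
\begin{equation}
(\sqrt x-1)^2\lesssim\phi_\mu(x)\lesssim\phi_{\mu'}(x),\qquad \phi_\mu(x)\asymp(\sqrt x-1)^2\asymp(x-1)^2\ \text{ for bounded }x.\label{phi}
\end{equation}
By (\ref{mom}), $\mathrm{Var}(\hp_r)\leq np_r/N$. Hence
\begin{equation}
\mathrm{E}\,\dd_H^2(\hbp,\bp)\leq\mathrm{E}\sum_r\frac{(\hp_r-p_r)^2}{p_r}\leq\frac{nM}{N}.\label{noise}
\end{equation}

\begin{theorem}\label{safe}
Let $\lambda_2\geq0$ and $N\delta_N\to\infty$. Then $\beta_N(\delta_N,0)\to1$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\lambda_1>1$;
\item[(ii)] $\lambda_1=1$ and $\chi^2_\alpha<M-1$;
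\item[(iii)] $\lambda_1>-1$, and $\tv$ is replaced by $\widehat\vartheta$, or by (\ref{deff}) with $\max\{\hq_r,\hp_r/L\}$ in place of $\hq_r$ for a fixed $L>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to show that acceptance implies $\hH^2\lesssim1/N$. Indeed, $\dd_H(\bp,\cM)\leq\dd_H(\bp,\hbp)+\hH$, and (\ref{noise}) with Markov's inequality then gives the result. By (\ref{phi}), it is enough to bound the estimated design effect on acceptance. In case (iii) it is always at most $2n$ or $2nL$.

(i) If $R\geq2$, the cell $r$ attaining $R$ contributes $2Y_r\phi_{\lambda_1}(R)/R\gtrsim R^{\lambda_1}$ to the numerator. Acceptance gives $R^{\lambda_1}\lesssim\tv\leq2nR$, so $R$ and $\tv$ are bounded.

(ii) Choose $L>1$ with $(1-1/L)^2(M-1)>\chi^2_\alpha$. By (\ref{V}), a cell with $x_s<L$ has $V_s/(m\hq_s)\leq nL$. A cell with $x_s\geq L$ has
\[
m\hq_s(x_s-1)^2\geq(1-1/L)^2\frac{Y_s^2}{m\hq_s}\geq(1-1/L)^2\frac{V_s}{m\hq_s}.
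\]
On acceptance, therefore, $(M-1)\tv\leq nLM+(1-1/L)^{-2}\chi^2_\alpha\tv$, which bounds $\tv$.
\end{proof}

The rate $1/N$ is the parametric rate. Under multinomial sampling, the usual two-point argument shows that no test of asymptotic level $\alpha$ improves it. At each point of $\cM$ the truncated estimator in (iii) equals $\tv$ with probability tending to one, so the truncation keeps the chi-square limit.

Call the test \emph{maskable} if
\[
-1<\lambda_1<1,\qquad\text{or}\qquad\lambda_1=1\ \text{ and }\ \chi_\alpha^2>M-1.
\]
The only case covered neither by this definition nor by Theorem \ref{safe} is $\lambda_1=1$ with $\chi^2_\alpha=M-1$, which is not treated here. Define
\begin{equation}
\kappa(\gamma)=\frac{\gamma-1}{1+\gamma\max\{\lambda_2,\,2\lambda_2-1\}},\qquad\kappa^*=\kappa(c^*).\label{kappa}
\end{equation}

\begin{theorem}\label{rate}
Let the test be maskable and $\lambda_2\geq0$.
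\begin{enumerate}
\item[(i)] If $\tau>0$ and $N^{1-\kappa^*}\delta_N\to\infty$, then $\beta_N(\delta_N,\tau)\to1$. If $N^{1-\kappa(c)}\delta_N\to\infty$, then $\beta_N(\delta_N,0)\to1$.
\item[(ii)] Let $c^*>1$ and $0\leq\tau\leq1/(2M)$. There is $\delta_0>0$, depending only on $\bW$, such that whenever $\delta_N\leq\delta_0$ and $N^{1-\kappa^*}\delta_N\to0$,
\[
\beta_N(\delta_N,\tau)\to0\ \text{ if }\lambda_1<1,\qquad\limsup_N\beta_N(\delta_N,\tau)<1\ \text{ if }\lambda_1=1.
\]
\end{enumerate}
Thus, when $0<\kappa^*<1$, the exact separation rate on $\mathcal{P}_\tau$, $0<\tau\leq1/(2M)$, is $N^{\kappa^*-1}$. If in addition $c=c^*$, this is the exact rate over all alternatives.
\end{theorem}

\begin{proof}[Proof of (i)]
We first show that for every sample,
\begin{equation}
\text{acceptance and }\min_{s\in B}\hq_s\geq\tau'>0\quad\Longrightarrow\quad\hH^2\lesssim N^{\kappa(c_B)-1}.\label{acc}
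\end{equation}
Acceptance gives $\hH^2\lesssim\tv/m\lesssim R/N$, so it is enough to prove $R\lesssim N^{\kappa(c_B)}$. Let $r$ attain $R$, so that $\hp_r\gtrsim1/N$. For $\lambda\leq1$ the bound is Theorem \ref{fit}(i). For $\lambda>1$ and $R\geq2$, note that $\hp_r/\hH^2\gtrsim1/R$. Theorem \ref{fit}(ii) then gives
\[
\hp_r/R\gtrsim\min\{1,\hp_rR^{2\lambda-1}\}^{c_B}.
\]
So either $R\lesssim1$, or $R^{1+c_B(2\lambda-1)}\lesssim\hp_r^{\,1-c_B}\lesssim N^{c_B-1}$. This proves (\ref{acc}).

For $\tau=0$ take $B=\emptyset$. For $\tau>0$ take the dependent set $B=\{s:p_s\geq\tau\}$. With probability tending to one, uniformly in $\bp$, we have $\hp_s\geq\tau/2$ on $B$, and then $\hq_s\gtrsim1$ on $B$ by Theorem \ref{fit}(i). Since $\kappa$ is increasing, $\kappa(c_B)\leq\kappa^*$. In both cases the triangle inequality and (\ref{noise}) complete the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
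\emph{Step 1: the alternatives.} Write $\gamma=c^*$ and $\kappa=\kappa^*>0$. Choose a dependent facial set $F$ and a cell $r$ with $c(F,r)=\gamma$; then $c_F=\gamma$. Take $h$ from Lemma \ref{geo}(iii), so that $h(r)=\gamma$. For $0<\epsilon\leq1$ let $\bq^\epsilon\in\cM$ be proportional to $(\epsilon^{h(s)})_s$. Then
\[
\epsilon^{h(s)}/M\leq q^\epsilon_s\leq\epsilon^{h(s)}.
\]
Let $\bq^0=\lim_{\epsilon\to0}\bq^\epsilon$, the uniform vector on $F$.

Let $\bu\perp\cL$ be supported on $F$, with $\max_s|u_s|=1/(2M)$. Let $v_s=1$ off $F$ and $v_s=-(M-|F|)/|F|$ on $F$. For a constant $a_1\geq1$ and $1/N\leq\delta\leq1$, consider
\[
\bp=\overline{\bq}+\sqrt\delta\,\bu+\frac{a_1}{N}\boldsymbol{v}.
\]
Here $\overline{\bq}=\bq^0$ if $\lambda<1$. If $\lambda\geq1$, then $\overline{\bq}=\bq^\epsilon$, with $\epsilon\to0$ chosen in Step 4.

On $F$ we have $p_s=b+\sqrt\delta u_s$, where $b\to1/|F|>1/M$. So for large $N$, $\bp$ is a positive probability vector in $\mathcal{P}_{1/(2M)}$. Moreover,
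\[
\sum_{s\in F}u_s\log p_s=\sum_{s\in F}u_s\log(1+\sqrt\delta u_s/b)\geq\frac{\sqrt\delta}{8M^2},
\]
whereas $\sum_su_s\log q_s=0$ for every $\bq\in\cM$. Either $q_s<p_s/2$ for some $s\in F$, or the logarithm is Lipschitz between $p_s$ and $q_s$ for all $s\in F$. In both cases $\dd_H^2(\bp,\bq)\geq\delta_0\delta$, with $\delta_0$ depending only on $\bW$. Set $\delta=\max\{\delta_N/\delta_0,1/N\}$. Then $\dd_H^2(\bp,\cM)\geq\delta_N$ and $\delta=o(N^{\kappa-1})$.

\smallskip
\emph{Step 2: the masking event.} Let $U=\{s:\overline q_s\leq1/N\}$. For large $N$ this set is disjoint from $F$, and $a_1\leq Np_s\leq a_1+1$ on $U$. Let $E$ be the event that every cell of $U$ is occupied and $\sum_s(\hp_s-p_s)^2/p_s\leq a_2/N$. By Chebyshev's inequality and (\ref{noise}),
\begin{equation}
\Pr(E)\geq1-nM/a_1-nM/a_2.\label{PE}
\end{equation}
Hidden constants may now depend on $a_1$ and $a_2$. On $E$, for large $N$, we have $1\leq Y_s\lesssim1$ on $U$ and $\hp_s\geq1/(3M)$ on $F$. Put $R_U=\max_{s\in U}x_s$ and $U'=\{s\in U:x_s>2\}$. Steps 3 and 4 show that, uniformly on $E$,
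\begin{equation}
R_U\to\infty,\qquad N\sum_{s\notin U'}\hq_s\phi_{\lambda_1}(x_s)=o(R_U).\label{goal}
\end{equation}

\smallskip
\emph{Step 3: the case $0\leq\lambda<1$.} Here $U=\Omega\setminus F$, and Theorem \ref{fit}(iii) gives $R_U\gtrsim N^\kappa$. Compare $\hbq$ with $\bq^\epsilon$ for $\epsilon=N^{\kappa\lambda-1}$. Note that $\kappa\lambda<1$ and $N^{-1}\epsilon^{-\gamma}=N^\kappa$.

A cell of $F$ contributes $O(\delta+\epsilon^2)$ to $\dd_\lambda(\hbp,\bq^\epsilon)$. A cell of $U$ has $q_s^\epsilon\leq\epsilon$ and $\hp_s/q_s^\epsilon\lesssim N^\kappa$. Since $\phi_\lambda(x)\lesssim1+x^{1+\lambda}\log(2+x)$, it contributes $O(\epsilon\log N)$. Hence
\[
\hH^2\lesssim\dd_\lambda(\hbp,\hbq)\leq\dd_\lambda(\hbp,\bq^\epsilon)\lesssim\delta+N^{\kappa\lambda-1}\log N=o(N^{\kappa-1}).
\]
Outside $U'$ the ratios $x_s$ are bounded; on $F$ this follows from Theorem \ref{fit}(i). By (\ref{phi}) the sum in (\ref{goal}) is therefore $O(\hH^2)$, which proves (\ref{goal}).

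\smallskip
\emph{Step 4: the case $\lambda\geq1$.} Put $\nu=(N^{1+\kappa}\delta)^{1/2}$ and $\epsilon=(N\nu)^{-1/\gamma}$. Then $\nu\to\infty$, $\nu=o(N^\kappa)$ and $\delta=o(\nu/N)$. By (\ref{kappa}),
\begin{equation}
\frac{\nu^{2\lambda-1}}{N\epsilon}=\Bigl(\frac{\nu}{N^\kappa}\Bigr)^{2\lambda-1+1/\gamma}\to0.\label{small}
\end{equation}
On $U$ we have $\hp_s/q_s^\epsilon\lesssim\nu$. Also $r\in U$ and $\hp_r/q_r^\epsilon\asymp\nu$.

Let $D(\bq)=\sum_{s\notin U}q_s\phi_\lambda(\hp_s/q_s)$. For $s\notin U$ we have $p_s\lesssim q_s^\epsilon$ and $q_s^\epsilon>1/N$. On $E$ it follows that $\hp_s\lesssim q_s^\epsilon$ and $(\hp_s-q_s^\epsilon)^2/q_s^\epsilon\lesssim\delta$. Hence $D(\bq^\epsilon)\lesssim\delta$. Put $\Delta=D(\hbq)+\delta$. Minimality of $\hbq$ and (\ref{small}) give the preliminary bound
\[
\Delta\leq\dd_\lambda(\hbp,\bq^\epsilon)+\delta\lesssim\delta+\nu^\lambda/N=o(\epsilon).
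\]

On $S=\{h\leq1\}$ we have $q^\epsilon_s\geq\epsilon/M$. Since $N\epsilon\to\infty$, this set is disjoint from $U$ for large $N$. By (\ref{phi}), $(\sqrt{\hq_s}-\sqrt{q_s^\epsilon})^2\lesssim\Delta$ on $S$, and therefore
\begin{equation}
|\log(\hq_s/q_s^\epsilon)|\lesssim(\Delta/\epsilon)^{1/2}=o(1)\label{logs}
\end{equation}
for $s\in S$. As $\langle S\rangle=\Omega$, Lemma \ref{geo}(i) shows that $\hbq$ is positive, so $\log(\hbq/\bq^\epsilon)\in\cL$. This function is determined linearly by its values on $S$, so (\ref{logs}) holds for all $s$. In particular $R_U\asymp\nu$.

By (\ref{logs}) and the formula for $\phi_\lambda$, the contributions of a cell of $U$ to $\dd_\lambda(\hbp,\hbq)$ and to $\dd_\lambda(\hbp,\bq^\epsilon)$ differ by $O(\nu^\lambda N^{-1}(\Delta/\epsilon)^{1/2})$. Using minimality a second time, we obtain $\Delta\lesssim\delta+\nu^\lambda N^{-1}(\Delta/\epsilon)^{1/2}$. With (\ref{small}), this yields
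\[
\Delta\lesssim\delta+\frac{\nu^{2\lambda}}{N^2\epsilon}=o(\nu/N).
\]
Since $\lambda_1\leq1\leq\lambda$, the cells outside $U$ contribute $O(\Delta)$ to the sum in (\ref{goal}). Those in $U\setminus U'$ have $\hq_s\lesssim1/N$ and contribute $O(1/N)$. This proves (\ref{goal}).

\smallskip
\emph{Step 5: conclusion.} By (\ref{V}), $\tv\gtrsim R_U$ on $E$. Hence (\ref{goal}) gives
\[
\tT_{\lambda_1,\lambda_2}=\frac1{\tv}\sum_{s\in U'}2Y_s\frac{\phi_{\lambda_1}(x_s)}{x_s}+o(1).
\]
If $\lambda_1<1$, each term of the sum is $O(R_U^{\max\{\lambda_1,1/2\}})$, so $\tT_{\lambda_1,\lambda_2}\to0$ on $E$. Since $a_1$ and $a_2$ in (\ref{PE}) are arbitrary, $\beta_N(\delta_N,\tau)\to0$.

If $\lambda_1=1$, take $a_1=1$. Let $E_1$ be the event that each cell of $U$ is occupied in exactly one cluster. On $E\cap E_1$, (\ref{V}) bounds the term of cell $s$ by $Y_s^2/(m\hq_s)=V_s/(m\hq_s)$. So $\tT_{1,\lambda_2}\leq M-1+o(1)$, and the test accepts for large $N$.

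It remains to bound $\Pr(E\cap E_1)$ from below. A given cluster occupies a given cell $s\in U$ with probability between $1/N$ and $2n/N$. It occupies two given cells of $U$ with probability at most $4n^2/N^2$, because their counts have nonpositive covariance. So for large $N$ it occupies $s$ and no other cell of $U$ with probability at least $1/(2N)$. Summing over the assignments of distinct clusters to the cells of $U$,
\[
\Pr(E_1)\geq\Bigl(\frac{N-M}{2N}\Bigr)^{M}\Bigl(1-\frac{2nM}{N}\Bigr)^N\to2^{-M}e^{-2nM}.
\]
Finally, $\Pr(E\cap E_1)\geq\Pr(E_1)-nM/a_2$, which stays positive if $a_2$ is large.
\end{proof}

On the masking event $\hbq$ is positive, so the loss of power is not caused by nonexistence of the estimator. When $c^*<c$, Theorem \ref{rate} only brackets the separation rate over all alternatives. Uniform consistency, however, is decided by $c^*$ in every model.

\begin{theorem}\label{unif}
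A maskable test with $\lambda_2\geq0$ is uniformly consistent if and only if
\[
\lambda_2>1-2/c^*.
\]
If $\lambda_1<1$ and $0\leq\lambda_2<1-2/c^*$, its worst-case power tends to zero at a fixed positive distance from the model.
\end{theorem}

\begin{proof}
The displayed condition is equivalent to $\kappa^*<1$. If $\kappa^*\geq1$, Theorem \ref{rate}(ii) applies to every sequence $\delta_N\to0$. Uniform consistency would provide such a sequence with $\beta_N(\delta_N,0)\to1$, so it fails. If $\kappa^*>1$, one may take $\delta_N=\delta_0$, which gives the last statement.

Now let $\kappa^*<1$ and fix $\delta>0$. We claim that there is $\tau'>0$ such that $\hH^2\geq\delta/4$ forces $\{s:\hq_s\geq\tau'\}$ to be dependent. Otherwise there is a sequence of pairs $(\hbp,\hbq)$ converging to some $(\bp^\infty,\bq^\infty)$, where $\bp^\infty\neq\bq^\infty$ and the support $B$ of $\bq^\infty$ is not dependent. By Theorem \ref{fit}(i), for $s\notin B$ we have $\hp_s\to0$ and
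\[
\hp_sx_s^\lambda\lesssim\hp_s^{\,(1+\lambda)/(1+c\lambda)}\to0.
\]
Pass to the limit in (\ref{ee}). The vector with entries $q_s^\infty\{(p_s^\infty/q_s^\infty)^{1+\lambda}-\lim Z\}$ on $B$, and zero elsewhere, is orthogonal to $\cL$. Hence it is zero. So $\bp^\infty$ and $\bq^\infty$ are proportional probability vectors on $B$, and they coincide. This contradiction proves the claim.

If $\dd_H^2(\bp,\cM)\geq\delta$, then $\hH^2\geq\delta/4$ with probability tending to one, uniformly in $\bp$, by (\ref{noise}). On that event, acceptance would give $\hH^2\lesssim N^{\kappa^*-1}$ by the claim and (\ref{acc}). This is impossible for large $N$.
\end{proof}

\begin{remark}\label{neg}\normalfont
Negative $\lambda_2$ does not help. For $-1<\lambda_2<0$ an occupied cell may have $\hq_r=0$. However the test is defined on such samples, Theorem \ref{rate}(ii) holds with $\kappa^*=c^*-1$ and a smaller $\delta_0$. In particular a maskable test is not uniformly consistent if $c^*\geq2$.

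To see this, use the alternatives with $\overline{\bq}=\bq^0$. On $E$ the vector $\hbp$ is positive, and $\hbq$ maximizes $\sum_s\hp_s^{\,1+\lambda}q_s^{|\lambda|}$. A point of $\overline{\cM}\setminus\cM$ has a facial support $F'$, on which it is proportional to some $\bq'\in\cM$ (see Fienberg and Rinaldo, 2012). Let $f\in\cL$ vanish on $F'$ and have minimum $1$ off $F'$. Moving to the vector proportional to $(q'_st^{f(s)})_s$ gains order $t^{|\lambda|}$ and loses $O(t)$. Hence $\hbq\in\cM$, and (\ref{ee}) holds with $Z\geq M^\lambda$.

Comparison with $\bq^0$ gives $\hH^2\leq C_0\delta+O(1/N)$, where $C_0$ is free of $a_1$ and $a_2$. So $\hq_s\gtrsim1$ on $F$ when $\delta$ is small. With $b_1=\max_{s\notin F}\hq_s$, equation (\ref{ee}) gives $b_1\lesssim N^{-1-\lambda}b_1^{-\lambda}$, that is, $b_1\lesssim1/N$. Lemma \ref{geo}(ii) now gives $x_r\gtrsim N^{c^*-1}$. Thus (\ref{goal}) holds, and Step 5 is unchanged.
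\end{remark}

\section{The indices of hierarchical log-linear models\label{sec4}}

Let the cells be $i=(i_1,\dots,i_K)$, where variable $j$ has $I_j\geq2$ levels. Consider an unsaturated hierarchical model that contains all main effects. Let $C_1,\dots,C_k$ be its generators, that is, its maximal interaction sets. Then $\cL$ consists of the sums $\sum_jf_j(i_{C_j})$.

\begin{theorem}\label{hier}
\begin{enumerate}
\item[(i)] Always $c\geq k$. If every variable has at least three levels, then $c^*\geq k$.
\item[(ii)] If the model is decomposable, then $c=k$. If in addition every variable has at least three levels, then $c^*=c=k$.
\item[(iii)] For mutual independence of $K$ binary variables, $c^*=\max\{1,K-2\}$. For independence in a $2\times J$ table, $c^*=1$.
\item[(iv)] For the model without three-factor interaction in a $2\times I\times I$ table with $I\geq4$, $c^*\geq2(I-2)$, although $k=3$.
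\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $r=(I_1,\dots,I_K)$, and let $F$ be the zero set of the function $\#\{j:i_{C_j}=r_{C_j}\}$, which belongs to $\cL$. For $Q\subset\{1,\dots,K\}$, let $i^Q$ be the cell that agrees with $r$ on $Q$ and has level $1$ elsewhere. Every $f\in\cL$ satisfies $f(i^Q)=\sum_{Q'\subset Q}b_{Q'}$, where $b_{Q'}=0$ unless $Q'$ lies in a generator.

Let $f$ be feasible for (\ref{depth}). If $Q$ is a proper subset of a generator, then $i^Q\in F$, so $b_Q=0$ by induction on $|Q|$. Hence $b_{C_j}=f(i^{C_j})\geq1$, and $f(r)=\sum_jb_{C_j}\geq k$. If all $I_j\geq3$, then $F$ contains $\{1,2\}^K$. The vector equal to $(-1)^{i_1+\dots+i_K}$ on that set, and to zero elsewhere, is orthogonal to $\cL$. So $F$ is dependent.

(ii) For positive $\hbp$ and $\lambda=0$, the fit $\hq_i$ is the product of the $k$ clique marginals divided by a product of separator marginals (Lauritzen, 1996, Chapter 4). Hence $\hq_i\geq\hp_i^{\,k}$. Letting $\eta\to0$ in Theorem \ref{fit}(iii) gives $c\leq k$.

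(iii) Under mutual independence, the nonempty facial sets are the products $F=Q_1\times\dots\times Q_K$ of sets of levels, and $c(F,r)=\#\{j:r_j\notin Q_j\}$. Such a product is dependent exactly when at least two of the $Q_j$ have more than one element. Both values follow.

(iv) Write the cells as $(a,i,j)$ with $a\in\{1,2\}$, and put $J=I-2$. For $i\leq J$, let $u_{(a,i,i)}=(-1)^a$ and $u_{(a,i,i+1)}=-(-1)^a$, with the second index taken modulo $J$. Let $\bu$ vanish elsewhere. Then $\bu\perp\cL$, and $\bu$ has $2J$ entries of each sign. Up to scale it is the only vector orthogonal to $\cL$ on its support.

Let $B=\{1,2\}\times\{I-1,I\}^2$, a dependent set that shares no value of $i$ or $j$ with the support of $\bu$. Choose $r$ with $u_r=1$, and put $F=B\cup\{s\neq r:u_s=1\}$. There is $f\in\cL$ equal to $0$ on $F$, to $1$ where $u_s=-1$, and to $2J$ at $r$. The indicator of the remaining cells depends only on $(i,j)$, so it lies in $\cL$. Adding a large multiple of it to $f$ shows that $F$ is facial. Every function feasible for (\ref{depth}) is orthogonal to $\bu$, so its value at $r$ is at least $2J$.
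\end{proof}

\begin{corollary}
\begin{enumerate}
\item[(i)] For a decomposable model with $k$ cliques and at least three levels per variable, a maskable test with $\lambda_2\geq0$ is uniformly consistent if and only if $\lambda_2>1-2/k$. Its exact separation rate over all alternatives is then $N^{\kappa(k)-1}$.
\item[(ii)] A test with $-1<\lambda_1<1$ and $\lambda_2\geq0$ is uniformly consistent for every log-linear model if and only if $\lambda_2\geq1$.
\item[(iii)] For the hierarchical models of this section, $X^2/m$ at the maximum likelihood fit is bounded over all tables if and only if $k=2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) combine Theorems \ref{rate}, \ref{unif} and \ref{hier}. For (iii), note that $k\geq2$ and that a model with two generators is decomposable. Now apply Corollary \ref{max}.
\end{proof}

Part (iii) shows how far the classical bound $X^2/m\leq\min\{I,J\}-1$ for two-way tables (Cram\'er, 1946) extends. With three or more generators, $X^2$ can be at least of order $m^2$.

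\section{Numerical example\label{sec5}}

Consider independence in a $3\times3$ table, the model used in the example and the simulations of Alonso-Revenga et al. (2016b). Here $c=c^*=2$, and $\chi^2_{0.05}=9.488>M-1=8$. So at the $5\%$ level every test with $-1<\lambda_1\leq1$ is maskable.

Suppose that the two variables agree for every individual, that all three diagonal cells are occupied, and that $Y_{33}=1$. For $\lambda_2=0$ the fit is $\hq_{ij}=\hp_{ii}\hp_{jj}$, and $X^2=2m$ is as large as it can be. But $\hq_{33}=m^{-2}$ and $V_{33}=1$. Hence $\tv\geq m/8$, however the individuals are arranged in clusters, and
\[
\tT_{2/3,0}\leq16\cdot\frac9{10}\Bigl(\sum_{i=1}^3\hp_{ii}^{\,1/3}-1\Bigr)\leq14.4\,\bigl(2^{2/3}-1+m^{-1/3}\bigr).
\]
The right side is below $9.46$ for all $m\geq3000$, so independence is accepted.

For instance, take $600$ clusters of size $5$. The diagonal $(1500,1500,0)$ gives $\tv\leq2.5$ and $\tT_{2/3,0}>1200$. Changing the responses of one individual, to obtain $(1500,1499,1)$, gives $\tT_{2/3,0}<9.46$.

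With three variables a small sample is enough. Test mutual independence in a $3\times3\times3$ table, with $20$ degrees of freedom. Suppose again that exactly the diagonal cells are occupied and that $Y_{333}=1$. Then $\hq_{333}=m^{-3}$ and $\tv\geq m^2/26$. Also $\dd_0(\hbp,\hbq)\leq2\log3$ and $\dd_{2/3}(\hbp,\hbq)\leq2.7\,m^{1/3}$. Therefore
\[
\tT_{0,0}\leq115/m,\qquad\tT_{2/3,0}\leq141\,m^{-2/3}.
\]
For $m\geq100$ both $p$-values exceed $0.99$, although the three variables are identical in the sample.

Table \ref{t1} lists the exact rates for decomposable models. Its first row covers the two recommended tests for the $3\times3$ table. The test $\tT_{2/3,0}$ is not uniformly consistent. The test $\tT_{2/3,2}$ is uniformly consistent, with rate $N^{-6/7}$. Truncating the denominators as in Theorem \ref{safe}(iii) brings both to the rate $N^{-1}$ and leaves their null limit unchanged.

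\begin{table}[htbp]\centering\small
\begin{tabular}{ccccc}\hline
Cliques $k$ & $\lambda_2=0$ & $\lambda_2=2/3$ & $\lambda_2=1$ & $\lambda_2=2$\\\hline
$2$ & -- & $N^{-4/7}$ & $N^{-2/3}$ & $N^{-6/7}$\\
$3$ & -- & $N^{-1/3}$ & $N^{-1/2}$ & $N^{-4/5}$\\
$6$ & -- & -- & $N^{-2/7}$ & $N^{-14/19}$\\\hline
\end{tabular}
\caption{Exact separation rates, in squared Hellinger distance, of maskable tests for decomposable models with at least three levels per variable. A dash means that the test is not uniformly consistent.\label{t1}}
\end{table}

\end{document}
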